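# Beyond Grid Designs: Sparse Kernel Packets and Optimal Binary Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel packets (KPs) give exact sparse representations of state space Gaussian processes (GPs) on the line and on grids. We ask how many auxiliary knots a scattered planar design needs before it has such a representation. For product Matérn kernels, the answer is the cost of an optimal binary search tree. Read the design $X$ from bottom to top as a sequence of searches for its abscissae, and let $\mathrm{OPT}(X)$ be the least cost of serving them in a search tree with rotations. We prove that the sparsest cardinal KP system, or equivalently the sparsest precision matrix, over all designs containing $X$ has between $\mathrm{OPT}(X)$ and $31\,\mathrm{OPT}(X)$ nonzero blocks. This number is $\Theta(n\log n)$ for $n$ random points and $\Theta(n)$ for pattern-avoiding points. Without auxiliary knots, every KP factorization on random points has more than $n^{1.1}$ nonzeros. Knots can be placed online within a constant factor of the optimum if and only if a dynamically optimal search tree exists.

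## 1 Introduction

A kernel packet is a combination of a few covariance functions that vanishes outside a small region. Chen, Ding and Tuo (2022) introduced KPs for Matérn kernels, and Ding, Tuo and Zou (2024) derived them for general state space (SS) models. In one dimension they yield a factorization $\mathbf A K(X,X)=\boldsymbol\Phi$ with banded $\mathbf A$ and $\boldsymbol\Phi$. Tensor products carry it over to grids.

Scattered data behave differently. For product kernels of order $m$ in the plane, Ding, Tuo and Zou (2024, Section 4.2) combine $(2m)^2+1$ kernels into a function that vanishes on the four corner regions outside the bounding box of its knots. The remaining region is an unbounded cross. We show that on random points no choice of combinations gives a factorization of nearly linear size. Completing the $n$ points to a grid restores locality, but uses $n^2$ knots.

What, then, is the cheapest completion of a given design? We determine its size for every planar design, up to an absolute constant. Our contributions are as follows.

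1. We identify the designs on which products of one-dimensional KPs decorrelate the GP. They are the *arborally satisfied* sets, that is, the traces of binary search tree (BST) executions. On each of them a Vecchia factorization with five neighbors is exact.
2. We convert any sparse cardinal KP system back into a BST execution of no greater cost. This gives matching bounds for each individual design, and an equivalence with dynamic optimality.
3. We show that the optimal order of sparsity is compatible with $\mathcal O(\log n)$ overlapping KPs and $\mathcal O(\log n)$ time per prediction.

### 1.1 Literature review

Exact fast algorithms for product kernels are known on sparse and composite grids (Plumlee, 2014; Plumlee et al., 2021; Chen et al., 2022). Closest to our construction, Ding and Zhang (2024) obtain sparse inverse kernel matrices for tensor Markov kernels on sparse grids. Such grids rest on a fixed hierarchy in each coordinate, whereas our hierarchy changes from row to row. For scattered planar points, Langrené, Warin and Gruet (2025) multiply by the kernel matrix in $\mathcal O(n\log n)$ operations by divide and conquer. A fixed balanced tree gives the same bound in our framework. Vecchia factorizations (Vecchia, 1988; Katzfuss and Guinness, 2021) apply to any design, but are in general approximate.

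The dynamic optimality problem is due to Sleator and Tarjan (1985), and its geometric form to Demaine et al. (2009). Tango trees (Demaine et al., 2007) and Greedy (Lewenstein, 2026) come within a factor $\mathcal O(\log\log n)$ of the optimum.

Our lower bound borrows two ideas. The expansion of an inverse kernel matrix over walks is familiar from the theory of magnitude (Leinster, 2019). Our conversion of a design into a tree is a version of move-to-root (Allen and Munro, 1978; see Levy and Tarjan, 2019, for its description by priorities). We add a tie-breaking rule for points that share a row, in the spirit of the next-touch priorities of Demaine et al. (2009). To our knowledge, BST cost has not previously been related to the sparsity of GPs.

## 2 Preliminaries

### 2.1 State space models

For $d=1,2$, let $z_d$ be a centered Gauss–Markov process on $\mathbb R$ with values in $\mathbb R^{m_d}$, and put $R_d(x,x')=\mathbb E[z_d(x)z_d(x')^\top]$.

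**Condition 1.** The joint covariance matrix of $z_d$ at any finite set of distinct points is positive definite.

We assume this throughout. Let $Z$ be the centered Gaussian field with covariance
$$R\big((x,y),(x',y')\big)=R_1(x,x')\otimes R_2(y,y').$$
Its first component is the GP of interest, with product kernel $K$. We call $Z(p)$ the *state* at $p$. A *design* is a finite set $Y\subset\mathbb R^2$. Its *rows* and *columns* are its intersections with horizontal and vertical lines. The block matrix $R(Y,Y)$ is positive definite, being a principal submatrix of a Kronecker product of positive definite matrices. In running times, $m_1$ and $m_2$ are fixed and a covariance evaluation has unit cost.

The constructions need nothing more. The lower bounds concern the *Matérn case*, in which
$$z_d(x)=\big(g_d(\lambda x),\dots,g_d^{(m_d-1)}(\lambda x)\big)^\top,\qquad \lambda>0,$$
and $g_d$ is the stationary solution of $(\partial+1)^{m_d}g_d=W$ for white noise $W$. Unequal scales are absorbed by stretching an axis.

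In this case $R_d(x,x')=e^{\lambda(x-x')F_d}\Pi_d$ for $x\ge x'$, where $F_d$ and $\Pi_d$ are rational matrices and $F_d+\mathbf I$ is nilpotent. Hence
$$R(p,q)=e^{-\lambda\|p-q\|_1}P_{pq}(\lambda),\qquad P_{pp}=\Pi:=\Pi_1\otimes\Pi_2. \tag{1}$$
Each $P_{pq}(\lambda)$ is invertible. Its entries are polynomials with rational coefficients in $\lambda$ and the absolute coordinate differences of $p$ and $q$.

### 2.2 Definition of kernel packets

Let $I=(l,v,r)$ with $-\infty\le l<v<r\le\infty$. Infinite endpoints are always omitted from sums, knot sets and conditioning. Define
$$\eta_I=z_1(v)-\mathbb E[z_1(v)\mid z_1(l),z_1(r)]=\sum_{x\in I}U_x^I z_1(x),\qquad U^I_v=\mathbf I.$$
By the Markov property, $\operatorname{Cov}(\eta_I,z_1(\cdot))=\sum_{x\in I}U^I_xR_1(x,\cdot)$ vanishes outside $(l,r)$. This is the one-dimensional KP, written with full states.

Define $\zeta_J=\sum_{y\in J}V^J_yz_2(y)$ in the same way for $J=(s,t,s')$, and set
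$$\varepsilon_{I,J}=\sum_{x\in I}\sum_{y\in J}(U^I_x\otimes V^J_y)\,Z(x,y).$$
The mixed-product rule gives
$$\operatorname{Cov}(\varepsilon_{I,J},Z(q))=0\quad\text{for } q\notin(l,r)\times(s,s'), \tag{2}$$
$$\operatorname{Cov}(\varepsilon_{I,J},\varepsilon_{I',J'})=\operatorname{Cov}(\eta_I,\eta_{I'})\otimes\operatorname{Cov}(\zeta_J,\zeta_{J'}). \tag{3}$$

On the line, the KP on three consecutive knots vanishes at every knot but the middle one. We take this property as the definition in the plane.

**Definition 1.** Let $Q=R(Y,Y)^{-1}$. The *cardinal KP system* of $Y$ consists of the functions
$$\phi_p=\sum_{q\in Y}Q_{pq}R(q,\cdot),\qquad p\in Y.$$
They are the unique such combinations with $\phi_p(q)=\delta_{pq}\mathbf I$ on $Y$. Let $\operatorname{nnz}(Y)$ be the number of nonzero blocks $Q_{pq}$. In the Matérn case a block is counted unless it vanishes for all $\lambda$. The *packet complexity* of a design $X$ is
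$$\kappa(X)=\min_{Y\supseteq X}\operatorname{nnz}(Y).$$

Thus $\kappa(X)$ is also the size of the sparsest Gaussian Markov random field of states that contains $Z(X)$. The auxiliary knots $Y\setminus X$ may lie anywhere, and they need not be observed.

### 2.3 Search trees and satisfied sets

Two distinct points of $Y$ form an *empty pair* if the closed axis-parallel rectangle they span, which may be a segment, contains no other point of $Y$. Let $E(Y)$ be the number of unordered empty pairs. The design is *(arborally) satisfied* if every empty pair lies in one row or one column. Put
$$\mathrm{OPT}(X)=\min\{|Y|:\ Y\supseteq X,\ Y\text{ satisfied}\}.$$
Full and sparse grids are satisfied, because the sets of abscissae in their rows are nested.

A *BST execution* at times $t_1<\dots<t_M$ consists of search trees $T_0,\dots,T_M$ on a fixed set of keys, together with *touched sets* $S_1,\dots,S_M$. The set $S_i$ is closed under taking ancestors in $T_{i-1}$. The tree $T_i$ is obtained by rearranging $S_i$ and reattaching the other subtrees unchanged. The *trace* of the execution is $\bigcup_iS_i\times\{t_i\}$, and its *cost* is the size of the trace.

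**Theorem 2** (Demaine et al., 2009). *A design is satisfied if and only if it is the trace of a BST execution. An online algorithm that builds a satisfied superset of size $N$ row by row can be simulated by an online BST on $k$ keys at cost $\mathcal O(N+k)$.*

A smallest satisfied superset can be chosen within the grid spanned by $X$ (see Berendsohn, Kozma and Opler, 2024, Section 3.1). So $\mathrm{OPT}(X)$ is the optimal offline cost of searching for key $x$ at time $y$, for all $(x,y)\in X$.

## 3 Kernel Packets for Planar Designs

We first show that auxiliary knots are necessary. We then construct KPs on satisfied designs and prove that the construction is optimal.

### 3.1 The need for auxiliary knots

Let $e_1$ be the first coordinate vector. The next theorem covers all combinations of kernels, cardinal or not.

**Theorem 3.** *Consider the Matérn case with fixed $\lambda$, and let $X$ consist of $n$ independent uniform points in $[0,1]^2$. With probability tending to one, every function*
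$$\phi=\sum_{p\in S}a_p^\top R(p,\cdot)e_1,\qquad \emptyset\ne S\subseteq X,\quad a_p\neq0,$$
*either has $|S|>n^{1/10}$ or is nonzero at more than $n^{1/10}$ points of $X$. In particular, if $\mathbf AK(X,X)=\boldsymbol\Phi$ with $\mathbf A$ invertible, then $\mathbf A$ and $\boldsymbol\Phi$ together have more than $n^{11/10}$ nonzero entries.*

The proof is in Appendix C.

### 3.2 Kernel packets from satisfied sets

For $p\in Y$, let $h(p)$ be the height of the nearest point of $Y$ below $p$ in its column, or $-\infty$ if there is none. Order $Y$ by rows from bottom to top. Within a row, order by decreasing $h$, and break ties from left to right.

> **Algorithm 1: Computing the transformation matrix**
>
> **Input:** a satisfied design $Y$, sorted by rows and by columns.
>
> For each $p=(v,t)\in Y$:
> 1. Put $s=h(p)$ and $J=(s,t,\infty)$.
> 2. Among the points of row $t$ that precede $p$, let $l$ and $r$ be the abscissae of the nearest ones to the left and right of $p$. Use $-\infty$ or $\infty$ if there is none. Put $I=(l,v,r)$.
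> 3. Put $\mathbf A_{p,(x,y)}=U_x^I\otimes V_y^J$ for $x\in I$ and $y\in J$, and put $\mathbf D_p=\operatorname{Var}(\eta_I)\otimes\operatorname{Var}(\zeta_J)$.
>
> **Return:** $\mathbf A$, with all other blocks zero, and $\mathbf D=\operatorname{diag}(\mathbf D_p)$.

One stack scan of each row in each direction finds every $l$ and $r$, so the algorithm takes $\mathcal O(|Y|)$ time. The following lemma shows that step 3 uses only knots of $Y$.

**Lemma 4.** *Let $Y$ be satisfied. No point preceding $p$ lies in $(l,r)\times(s,\infty)$, and every finite point of $\{l,v,r\}\times\{s,t\}$ belongs to $Y$.*

**Proof.** We use an observation of Demaine et al. (2009). If $a,b\in Y$ are in different rows and columns, then one of the two sides of their rectangle that meet at $a$ contains another point of $Y$. Indeed, the point of $Y\setminus\{a\}$ in the rectangle that is nearest to $a$ in $\ell_1$ forms an empty pair with $a$.

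The points of row $t$ with abscissa in $(l,r)$ do not precede $p$, so they have $h\le s$. Suppose that $q\in Y$ lies in $(l,r)\times(s,t)$. Among those points of row $t$, let $a$ be nearest to $q$ in abscissa. Since $h(a)\le s$, the points $a$ and $q$ are in different columns, and the vertical side at $a$ contains no other point. By the choice of $a$, neither does the horizontal side. This contradiction proves the first assertion.

For the second, suppose that $l$ and $s$ are finite and $(l,s)\notin Y$. The point $(l,t)$ precedes $p$, so $h((l,t))\ge s$. Hence the lowest point $a$ of column $l$ above height $s$ lies below height $t$. Let $b$ be the leftmost point of row $s$ with abscissa in $(l,v]$; it exists because $(v,s)\in Y$. By the first assertion, $a$ and $b$ form an empty pair. They lie in different rows and columns, which is impossible. The same argument gives $(r,s)\in Y$, and the other four points belong to $Y$ by definition. ∎

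**Theorem 5.** *If $Y$ is satisfied, then $\mathbf A$ is block unit lower triangular with at most six nonzero blocks per row, and*
$$\mathbf A\,R(Y,Y)\,\mathbf A^\top=\mathbf D,\qquad Q=\mathbf A^\top\mathbf D^{-1}\mathbf A,\qquad \operatorname{nnz}(Y)\le31\,|Y|. \tag{4}$$

*Conversely, let $Y$ be any design, and consider the Matérn case with $\lambda$ outside a discrete set depending on $Y$. Suppose that some invertible $\mathbf A$ makes $\mathbf AR(Y,Y)\mathbf A^\top$ block diagonal, and that each block row of $\mathbf A$ is supported on a Cartesian product contained in $Y$. Then $Y$ is satisfied.*

**Proof of (4).** By Lemma 4, block $p$ of $\mathbf AZ(Y)$ is $\varepsilon_{I,J}$, which equals $Z(p)$ plus a combination of at most five earlier states. By (2) and Lemma 4, it is uncorrelated with every earlier state. The blocks are therefore mutually uncorrelated, and (3) gives their covariances. Each block row of $\mathbf A$ contributes to at most $6\cdot5$ off-diagonal blocks of $Q$, at positions that do not depend on the kernel. There are $|Y|$ diagonal blocks. ∎

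The converse is proved in Appendix A.3.

### 3.3 Main theorem

**Theorem 6 (Main Theorem).** *In the Matérn case, for all orders $m_1,m_2$ and every design $X$,*
$$\mathrm{OPT}(X)\ \le\ \kappa(X)\ \le\ 31\,\mathrm{OPT}(X).$$
*The same bounds hold with nonzero blocks counted at any single algebraic $\lambda>0$, provided that $X$ and the auxiliary knots have algebraic coordinates.*

**Remark 7.** We note three consequences.

1. Up to the factor 31, packet complexity depends only on the order of the coordinates. Spacing and smoothness play no role.
2. Accidental cancellation cannot beat the lower bound for any rational input.
3. Fix $k\ge5$. Consider designs $Y\supseteq X$ on which one Vecchia factorization of $Z(Y)$, with conditioning sets of at most $k$ states, is exact for all $\lambda$. Such a design has $\operatorname{nnz}(Y)\le(k^2+k+1)|Y|$. So the smallest one has between $\mathrm{OPT}(X)/(k^2+k+1)$ and $\mathrm{OPT}(X)$ points.

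The lower bound does not follow from Theorem 5, because a design with sparse $Q$ need not be satisfied. For example, $n$ points on a diagonal line have a tridiagonal $Q$. Appendix A proves the bound in two steps: every empty pair forces two nonzero blocks, and two extra points per empty pair suffice to satisfy any design.

## 4 More Designs

### 4.1 Random and structured designs

A design with distinct abscissae and distinct ordinates defines a permutation. It *avoids* a pattern $\pi$ if none of its subsets defines $\pi$. For instance, points on a fixed number of monotone curves avoid some fixed pattern.

**Corollary 8.** *In the Matérn case, let $X$ have $n$ points.*

1. *Always, $\kappa(X)\le31\,n(1+\log_2n)$.*
2. *For the base-two Hammersley design with $n=2^j$, we have $\kappa(X)=\Theta(n\log n)$. The same holds with probability tending to one for uniform points and for random Latin hypercubes.*
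3. *If $X$ avoids a fixed pattern, then $\kappa(X)=\Theta(n)$.*

**Proof.** By Theorem 6 it suffices to bound $\mathrm{OPT}(X)$. A fixed balanced tree gives the first bound. The Hammersley design defines the bit-reversal permutation, which costs $\Omega(n\log n)$ (Wilber, 1989). The two random designs define uniform permutations, and only $2^{\mathcal O(C+n)}$ of the $n!$ permutations have cost at most $C$ (Blum, Chawla and Kalai, 2003). Permutations avoiding $\pi$ cost $\mathcal O_\pi(n)$ (Berendsohn et al., 2024, Theorem 1.1). ∎

### 4.2 Sequential designs

Now regard the second coordinate as time, and fix $k$ sites on the line. At time $i$ a site $a_i$ is observed, so that $X=\{(a_i,i)\}_{i\le n}$. An *online knot rule* sees $a_1,\dots,a_i$ and then chooses the sites, including $a_i$, that carry a knot at time $i$. Let $Y$ be the resulting design.

**Theorem 9.** *In the Matérn case, the following are equivalent.*

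1. *Some online knot rule achieves $\operatorname{nnz}(Y)=\mathcal O(\kappa(X)+k)$ for all $k$ and all sequences.*
2. *Some online BST has cost $\mathcal O(\mathrm{OPT}(X)+k)$ for all $k$ and all sequences.*

The second statement is the dynamic optimality conjecture in the form that allows any online BST. The proof is in Appendix A.3.

## 5 Training and Prediction Algorithms

Let $Y\supseteq X$ be satisfied, with $N=|Y|$. A balanced tree gives $N=\mathcal O(n\log n)$, which is of optimal order for random designs. Tango trees give $N=\mathcal O(\mathrm{OPT}(X)\log\log n)$ in polynomial time.

### 5.1 Computations of log-likelihood and sampling

By (4), the log-density of $Z(Y)$ at $\mathbf z$ is, up to a constant,
$$-\frac12\sum_{p\in Y}\Big[\log\det\mathbf D_p+(\mathbf A\mathbf z)_p^\top\mathbf D_p^{-1}(\mathbf A\mathbf z)_p\Big].$$
For a standard normal vector $\mathbf w$, the vector $\mathbf A^{-1}\mathbf D^{1/2}\mathbf w$ is an exact sample of $Z(Y)$. Since $K(X,X)$ is a submatrix of $\mathbf A^{-1}\mathbf D\mathbf A^{-\top}$, multiplication by it needs two sparse triangular solves. Each of these operations takes $\mathcal O(N)$ time.

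Independent Gaussian observation noise on $X$ changes only the diagonal of the precision matrix. The posterior of $Z(Y)$ therefore also has at most $31N$ nonzero precision blocks. Its mean requires a sparse linear solve, for which we do not claim linear time.

### 5.2 Computations of conditional mean and variance

The cardinal KPs are the kriging weights:
$$\mathbb E[Z(q)\mid Z(Y)]=\sum_{p\in Y}\phi_p(q)^\top Z(p). \tag{5}$$

**Theorem 10.** *Let $X$ have $n\ge2$ points with distinct abscissae and distinct ordinates. There is a satisfied $Y\supseteq X$ of size $\mathcal O(\mathrm{OPT}(X))$ such that only $\mathcal O(\log n)$ cardinal KPs are nonzero at any $q\in\mathbb R^2$. With $\mathcal O(|Y|)$ storage, the mean and covariance of $Z(q)$ given $Z(Y)$ can be computed in $\mathcal O(\log n)$ time.*

The point $q$ need not be known in advance. For noisy data, substituting the posterior mean of $Z(Y)$ into (5) gives the posterior mean at $q$. The proof is in Appendix B.

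## 6 Conclusion

For product Matérn kernels in the plane, the sparsest cardinal KP system containing a design has the size of an optimal BST execution, within a factor of 31. Traces of executions are exactly the designs that products of one-dimensional KPs decorrelate, and optimal online knot placement is equivalent to dynamic optimality.

With auxiliary knots, our lower bound covers precision matrices and Vecchia factorizations with bounded conditioning sets. We do not prove it for arbitrary factorizations $\mathbf AR=\boldsymbol\Phi$, and we do not treat three or more dimensions.

## Appendix A. Technical Details of the Main Theorem

### A.1 Empty pairs force nonzero blocks

**Lemma 11.** *In the Matérn case, let $\{p,q\}$ be an empty pair of $Y$. Then $Q_{pq}\ne0$ for all $\lambda$ outside a discrete subset of $(0,\infty)$. If $Y$ has algebraic coordinates, then $Q_{pq}\neq0$ for every algebraic $\lambda>0$.*

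**Proof.** Write $R(Y,Y)=\Delta+B$, where $\Delta=\operatorname{diag}(\Pi)$. Let $d=\|p-q\|_1$, and let $\delta$ be the least $\ell_1$ distance in $Y$. Choose $k_0\ge2$ with $k_0\delta>d$. Then
$$Q=\sum_{k<k_0}(-\Delta^{-1}B)^k\Delta^{-1}+(-\Delta^{-1}B)^{k_0}Q.$$
By (1), $\|B\|$ is at most a polynomial in $\lambda$ times $e^{-\lambda\delta}$. As $\lambda\to\infty$, the matrix $Q$ therefore stays bounded, and the remainder is $o(e^{-\lambda d})$.

Block $(p,q)$ of the $k$th term is a sum over walks $p=p_0,\dots,p_k=q$ in $Y$ with $p_{i-1}\ne p_i$. A walk of $\ell_1$ length $\ell$ contributes a matrix polynomial times $e^{-\lambda\ell}$. A walk of length $d$ is monotone in both coordinates, so its intermediate points lie in the rectangle of $p$ and $q$ and differ from both. Since the pair is empty, every walk with $k\ge2$ has length greater than $d$. Thus
$$e^{\lambda d}Q_{pq}=-\Pi^{-1}P_{pq}(\lambda)\Pi^{-1}+o(1).$$
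A nonzero matrix polynomial does not tend to zero. Hence $Q_{pq}$ is a nonzero analytic function of $\lambda$, and its zeros are isolated.

Now let $\lambda$ and $Y$ be algebraic. Let $M(u)$ have blocks $e^{-u\|a-b\|_1}P_{ab}(\lambda)$ for $a,b\in Y$, with $\lambda$ held fixed. The same expansion shows that $(M(u)^{-1})_{pq}\ne0$ for large $u$. So some entry in block $(p,q)$ of the adjugate of $M(u)$ is a nontrivial finite sum $\sum_jc_je^{-u\ell_j}$, with algebraic $c_j$ and distinct algebraic $\ell_j$.

By the Lindemann–Weierstrass theorem, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). The sum is therefore nonzero at $u=\lambda$, where $M(\lambda)=R(Y,Y)$. ∎

### A.2 From empty pairs to a search tree

**Lemma 12.** *Every design $Y$ has a satisfied superset $Y'$, in the grid spanned by $Y$, with*
$$|Y'|\le|Y|+2E(Y).$$
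*Row $t$ of $Y'$ is determined by the points of $Y$ at heights at most $t$.*

**Proof.** *Construction.* For $q\in Y$, let $\rho(q)$ be the least height of a strictly higher point that forms an empty pair with $q$. Put $\rho(q)=\infty$ if there is none.

Identify columns with their abscissae. Just before row $t$, rank them as follows.

- Columns with a point below $t$ come first. Each is represented by its highest such point $q$. A greater height ranks higher, and at equal heights a smaller $\rho(q)$ ranks higher.
- The other columns follow. Among them, the column whose lowest point is lower ranks higher.
- Remaining ties are broken from left to right.

Passing a row moves its columns to the top of the ranking and preserves the relative order of the others.

Let $S_t$ consist of the columns $x$ that rank highest in the closed interval between $x$ and $c$, for some $(c,t)\in Y$. Put $Y'=\bigcup_tS_t\times\{t\}$. Taking $c=x$ shows that $Y\subseteq Y'$.

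*The set $Y'$ is satisfied.* Suppose that an interval $I$ contains some $x\in S_t$, with witness $c$. The highest-ranked column of $I$ is then also highest in the union of $I$ with the interval between $x$ and $c$. So it belongs to $S_t$. Just after row $t$, the highest-ranked column of $I$ is either that same column or a column of row $t$. So it too belongs to $S_t$.

Suppose that $(a,s)$ and $(b,t)$ form an empty pair of $Y'$, with $s<t$ and $a\ne b$. Let $I$ be the closed interval between $a$ and $b$. By the preceding paragraph, its highest-ranked column is $a$ just after row $s$, and $b$ just before row $t$. Hence $Y$ has a point in $I\times(s,t)$, a contradiction.

*Counting.* Let $(x,t)\in Y'\setminus Y$. Choose a witness $c$ nearest to $x$. Put $p=(c,t)$, and let $I$ be the closed interval between $x$ and $c$. Column $x$ has a point below $t$, since otherwise $c$ would outrank it. Let $q=(x,r)$ be the highest such point. As $x$ ranks highest in $I$ and $c$ is nearest,
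$$Y\cap\big(I\times(r,t]\big)=\{p\}. \tag{6}$$

Let $q'=(x',r)$ be the point of $Y$ in $I\times\{r\}$ whose abscissa is nearest to $c$. By (6), $\{p,q'\}$ is an empty pair, and $q'$ represents column $x'$. Since $x$ equals or outranks $x'$,
$$\rho(q)\le\rho(q')\le t. \tag{7}$$
Charge $(x,t)$ to the pair $\{p,q'\}$.

We claim that on each side of $c$, at most one $x\ne x'$ is charged to this pair. By symmetry, suppose that $x_1<x_2<x'\le c$ and that both $x_1$ and $x_2$ are charged. By (7), the point $(x_2,r)$ forms an empty pair with some $p'\in Y$ at a height in $(r,t]$. Their rectangle contains neither $(x_1,r)$ nor $(x',r)$. So $p'$ lies in $(x_1,x')\times(r,t]$, which contradicts (6) for $x_1$.

If $x'\ne c$, all charged columns lie on the same side of $c$ as $x'$, so at most $x'$ and one other column are charged. If $x'=c$, then $x'$ is not charged, and at most one column is charged on each side. Thus each empty pair receives at most two charges.

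*Dependence on the past.* Delete all points of $Y$ above height $t$. Values $\rho(q)\le t$ are unchanged, and larger values remain larger than $t$. Hence a column represented by a point with $\rho(q)\le t$ compares with every remaining column as before, and it outranked every deleted column. By (7), both before and after the deletion, every column of $S_t$ outside row $t$ is of this kind. So $S_t$ is unchanged. ∎

### A.3 Proof of the Main Theorem

**Proof of Theorem 6.** For any $Y\supseteq X$, the diagonal blocks of $Q$ are positive definite. Lemmas 11 and 12 then give
$$\operatorname{nnz}(Y)\ \ge\ |Y|+2E(Y)\ \ge\ |Y'|\ \ge\ \mathrm{OPT}(X). \tag{8}$$
For the upper bound, apply (4) to a smallest satisfied superset of $X$.

In the algebraic case, the second part of Lemma 11 gives (8) at the fixed $\lambda$. A smallest satisfied superset can be taken in the grid spanned by $X$, so it has algebraic coordinates. ∎

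**Proof of the converse in Theorem 5.** Exclude the exceptional values of $\lambda$ in Lemma 11 for all empty pairs of $Y$. Put $\mathbf D=\mathbf AR(Y,Y)\mathbf A^\top$, so that $Q=\mathbf A^\top\mathbf D^{-1}\mathbf A$. For an empty pair $\{p,q\}$ we have $Q_{pq}\ne0$, so some block row of $\mathbf A$ involves both points. The Cartesian product supporting that row contains all corners of their rectangle and lies in $Y$. Since the pair is empty, the rectangle must be a segment. ∎

**Proof of Theorem 9.** Given an online BST as in statement 2, use its touched sets as knots. The trace $Y$ is satisfied. By (4) and Theorem 6, $\operatorname{nnz}(Y)\le31|Y|=\mathcal O(\kappa(X)+k)$.

Given a rule as in statement 1, Lemma 12 constructs $Y'$ online. Every initial set of rows of $Y'$ is satisfied, since $Y'$ is. By (8) and Theorem 6, $|Y'|\le\operatorname{nnz}(Y)=\mathcal O(\mathrm{OPT}(X)+k)$. Theorem 2 converts this construction into an online BST. ∎

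## Appendix B. Technical Details for Prediction

**Proof of Theorem 10.** Any BST execution on $n$ keys can be simulated, at a constant multiple of its cost, by one whose trees always have height $\mathcal O(\log n)$ (Bose et al., 2012, Theorem 5 of the arXiv version). Apply this to an optimal execution for $X$, and let $Y$ be the resulting trace.

Let $q=(x,y)$ with $t_i\le y<t_{i+1}$, where $t_0=-\infty$ and $t_{n+1}=\infty$. Let $v_1,\dots,v_k$ be the search path for $x$ in $T_i$. Put $I_j=(l_j,v_j,r_j)$, where $l_j$ and $r_j$ are the keys adjacent to the key set of the subtree of $v_j$. When finite, they are ancestors of $v_j$, and no proper ancestor lies between them. Therefore $\eta_{I_1},\dots,\eta_{I_k}$ are the successive innovations of $z_1(v_1),\dots,z_1(v_k)$.

If $x$ is not a key, put $I_*=(l_*,x,r_*)$, where $l_*$ and $r_*$ are its neighboring keys. When finite, these lie on the path. If $x$ is a key, omit all starred terms below. Orthogonal expansion gives
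$$z_1(x)=\sum_{j=1}^kH_j\eta_{I_j}+\eta_{I_*},\qquad H_j=\operatorname{Cov}(z_1(x),\eta_{I_j})\operatorname{Var}(\eta_{I_j})^{-1}.$$
By Condition 1, this is an identity between the coefficients of the states. It therefore transfers to $Z(\cdot,y)$. With $J_0=(-\infty,y,\infty)$,
$$Z(q)=\sum_{j=1}^k(H_j\otimes\mathbf I)\,\varepsilon_{I_j,J_0}+\varepsilon_{I_*,J_0}.$$

Let $s_j\le y$ be the last time, and $s_j'>y$ the next time, at which $v_j$ is touched. Infinite values are allowed. Between these times the subtree of $v_j$ is untouched, so $Y$ has no point in $(l_j,r_j)\times(s_j,s_j')$. The keys $l_j$ and $r_j$ are ancestors of $v_j$ just after $s_j$ and just before $s_j'$, so they are touched at both times. Thus the finite points of $\{l_j,v_j,r_j\}\times\{s_j,s_j'\}$ belong to $Y$.

Put $J_j=(s_j,y,s_j')$, with the convention that $\zeta_{J_j}$ and $\varepsilon_{I_j,J_j}$ are zero when $s_j=y$. Then $\varepsilon_{I_j,J_0}-\varepsilon_{I_j,J_j}$ is a combination of the states at those six or fewer points. By (2), the variables $\varepsilon_{I_j,J_j}$ and $\varepsilon_{I_*,J_0}$ are independent of $Z(Y)$. By (3), they are mutually independent. Hence
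$$\mathbb E[Z(q)\mid Z(Y)]=\sum_{j=1}^k(H_j\otimes\mathbf I)(\varepsilon_{I_j,J_0}-\varepsilon_{I_j,J_j}),$$
$$\operatorname{Var}[Z(q)\mid Z(Y)]=\sum_{j=1}^k\big(H_j\operatorname{Var}(\eta_{I_j})H_j^\top\big)\otimes\operatorname{Var}(\zeta_{J_j})+\operatorname{Var}(\eta_{I_*})\otimes R_2(y,y).$$
Comparison with (5) shows that at most $6k=\mathcal O(\log n)$ cardinal KPs are nonzero at $q$.

For the running time, store $T_0$ and a new copy of each touched node, sharing the untouched subtrees. With each copy store its six knots. This takes $\mathcal O(|Y|)$ space. A binary search for $i$ and one descent of $T_i$ then evaluate both formulas. ∎

## Appendix C. Technical Details for Designs Without Auxiliary Knots

**Proof of Theorem 3.** Put $w=n^{0.1}$ and $\delta=n^{-0.79}$. Let $\mathcal E_d^{\pm}$ be the space of functions $e^{\mp\lambda x}P(x)$ with $P$ a polynomial of degree less than $m_d$.

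For $c\ne0$, the function $x\mapsto c^\top R_d(x_0,x)e_1$ lies in $\mathcal E_d^+$ to the right of $x_0$ and in $\mathcal E_d^-$ to the left. Up to powers of $\lambda$, its derivatives of order less than $m_d$ are the entries of the continuous nonzero vector $c^\top R_d(x_0,x)$. So it vanishes on no interval.

*Two events.* Almost surely the coordinates of $X$ are distinct, and no nonzero element of
$$\mathcal E=(\mathcal E_1^+\oplus\mathcal E_1^-)\otimes(\mathcal E_2^+\oplus\mathcal E_2^-)$$
vanishes at $4m_1m_2$ points of $X$. This is because each evaluation determinant is a nonzero analytic function of the points.

With probability tending to one, every open rectangle in the unit square with sides at least $\delta$ and $1/(w+1)$, in either orientation, contains more than $w+4m_1m_2$ points. To see this, fix for each orientation a grid whose cell sides are between one quarter and one half of these lengths. Each such rectangle contains an open cell, and each cell has expected count at least $n^{0.11}/32$. Chernoff's inequality and a union bound apply. We work on these two events.

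*Clusters.* Suppose that $\phi$ has $s=|S|\le w$ knots and is nonzero at no more than $w$ points of $X$. The abscissae of $S$ cut $(0,1)$ into $s+1$ open gaps. Call a gap *long* if its length is at least $\delta$, and *short* otherwise. Let $J$ be a longest of the analogous gaps for the ordinates, so that $|J|\ge1/(w+1)$. For a long gap $G$, the function $\phi$ agrees on $G\times J$ with an element of $\mathcal E$. The two events force it to vanish there.

A *cluster* is a maximal run of knots joined by short gaps. We claim that a cluster $C$ lying between two long gaps has at least three knots. Regard $a_p$ as an $m_1\times m_2$ matrix and write $p=(x_p,y_p)$. Then
$$\phi(x,y)=\sum_{p\in S}c_p(y)^\top R_1(x_p,x)e_1,\qquad c_p(y)=a_pR_2(y_p,y)e_1.$$
Each $c_p$ is analytic and not identically zero on $J$. Fix $y\in J$ at which none of them vanishes.

Let $g$ be the part of this sum indexed by $C$. The remaining part is analytic on the interval formed by the cluster and its two adjacent gaps, and equals $-g$ on both gaps. It thus agrees with an element of $\mathcal E_1^-$ and with an element of $\mathcal E_1^+$, so it is zero on that interval. Hence $g$ vanishes on both gaps. By continuity of its derivatives,
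$$\sum_{p\in C}c_p(y)^\top R_1(x_p,x_q)=0$$
when $q$ is the first or last knot of $C$. If $|C|\le2$, this contradicts Condition 1, and the claim follows.

A cluster between two long gaps therefore accounts for $|C|-1\ge2|C|/3$ short gaps. Any other cluster adjoins a short boundary gap and accounts for at least $|C|$. So at least $2s/3$ gaps are short. The same holds for the ordinates.

*Union bound.* For $j\le s$, any $j$ specified spacings of $s$ uniform points have joint density at most $s^j$. They are therefore all short with probability at most $(s\delta)^j$. The two coordinates are independent. Hence the probability that some $S$ with $1\le|S|\le w$ has this many short gaps in both coordinates is at most
$$\sum_{1\le s\le w}\binom ns4^{s+1}(s\delta)^{4s/3}\le4\sum_{s\ge1}\big(4e\,n\,w^{1/3}\delta^{4/3}\big)^s=4\sum_{s\ge1}\big(4e\,n^{-0.02}\big)^s\longrightarrow0.$$
This proves the first assertion. The second follows by applying it to each of the $n$ rows of $\mathbf A$. ∎
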